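\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\sign}{sign}

\title{Following the Leader in Zero-sum Games\\ Takes $n^{\Theta(\varepsilon^{-2/3})}$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
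We study the most direct reduction from equilibrium computation to offline optimization, in which each player repeatedly optimizes against all past decisions of the other. Without regularization this is fictitious play. With a fading regularizer it is the rule that underlies {\sc Chekhov GAN} training of deep networks. We determine its worst-case complexity. In every zero-sum game with $n$ decisions per player and payoffs in $[-1,1]$, the duality gap after $T$ rounds is $O((\log n/\log T)^{3/2})$. This is tight for $n\le T\le 2^{n^{c}}$, even when all best responses after the first round are unique. Thus fictitious play needs $n^{\Theta(\eps^{-2/3})}$ rounds to reach accuracy $\eps$ in the worst case, whenever $n\ge\mathrm{poly}(1/\eps)$. The upper bound tolerates inexact optimization and infinite decision sets. For Lipschitz games with $p$ parameters per player and no convexity, the regularized rule needs $\exp(\tilde\Theta(p\,\eps^{-2/3}))$ rounds.
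\end{abstract}

\section{Introduction}

Generative Adversarial Networks (GANs) \citep{goodfellow} fit a generator $G_u$ to data by letting it play a zero-sum game against a discriminator $h_v$:
\[
\min_u\max_v\; M(u,v)=\tfrac12\E_{x\sim p_{\rm data}}\log h_v(x)+\tfrac12\E_{z}\log\big(1-h_v(G_u(z))\big).
\]
For deep networks, $M$ is neither convex in $u$ nor concave in $v$, so it is natural to look for a mixed equilibrium. \citet{grnarova} proposed to find one by training each network against the whole history of its opponent, with a regularizer that fades over time. They called the method {\sc Chekhov GAN}. Given an oracle for the training problem, they proved that a version of it converges when the discriminator has a single layer, and they asked whether a guarantee is possible for deeper architectures.

Once concavity is lost, a regularizer no longer keeps consecutive decisions close. What remains is a pair of players who approximately follow the leader. The exact form of this process is fictitious play \citep{brown}, one of the oldest algorithms in game theory. Its classical analysis bounds the number of rounds by an exponential in the number of decisions. For a discretized neural network, this is doubly exponential in the number of parameters. We therefore ask: \textbf{1) How many rounds do two players who follow the leader need in a game of a given size? 2) What does this imply when both players are deep networks?}

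We answer the first question up to a constant factor in the exponent. For $n\times n$ games and accuracy $\eps$, with $n\ge \mathrm{poly}(1/\eps)$, the worst-case number of rounds is
\[
n^{\Theta(\eps^{-2/3})}.
\]
The upper bound holds for every tie-breaking rule, and the lower bound has no ties after the first round. So at each fixed accuracy fictitious play is a polynomial algorithm, and the degree of the polynomial is of order $\eps^{-2/3}$.

For the second question, we show that the regularized rule converges in every Lipschitz game with $p$ parameters per player, within $\exp(O(p\,\eps^{-2/3}\log(1/\eps)))$ rounds. Over this class of games, only the logarithm can be improved.

Section~\ref{sec:background} recalls the setting and earlier work. Section~\ref{sec:results} states the results and explains where the exponent comes from. The proofs are in Section~\ref{sec:analysis} and Appendix~\ref{sec:app}.

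\section{Background \& Related Work}\label{sec:background}

\subsection{GANs}
\textbf{Training against the history:} \citet{arora} showed that small mixtures of networks can form approximate equilibria. To compute such mixtures for deep architectures, \citet{grnarova} let both players use Follow-the-Regularized-Leader (FTRL):
\begin{equation}\label{eq:ftrl}
\begin{aligned}
u_t&\in\argmin_{u\in\K_1}\ \sum_{s<t}M(u,v_s)+\lambda\sqrt{t-1}\,\|u\|^2,\\
v_t&\in\argmax_{v\in\K_2}\ \sum_{s<t}M(u_s,v)-\lambda\sqrt{t-1}\,\|v\|^2 .
\end{aligned}
\end{equation}
Their implementation replaces the optimization by gradient steps and the history by a short queue. We study the rule before these two approximations are made.

\subsection{Online Learning}
The \emph{regret} of a player is her total loss minus that of the best fixed decision. If both players of a zero-sum game have sublinear regret, their empirical strategies approach equilibrium \citep{freund}. Following the leader can incur linear regret against an arbitrary opponent. The key observation of \citet{grnarova} is that its regret is small against an opponent who moves slowly. Our upper bound starts from a related fact: averaged over windows of a suitable length, every opponent moves slowly.

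\textbf{Optimization oracles:} With only best-response and payoff oracles, solving an $n\times n$ game takes time $\tilde\Omega(\sqrt n)$ \citep{hazankoren}. \citet{assos} bound the number of iterations of a double oracle method by combinatorial dimensions of the game. If the oracle accepts random linear perturbations, Lipschitz games can be solved with a number of calls polynomial in the number of parameters \citep{agarwal,suggala}. None of these algorithms is rule~\eqref{eq:ftrl}.

\subsection{Zero-sum Games}
Let $M:\K_1\times\K_2\to\reals$ be bounded. The first player minimizes and the second maximizes.

\begin{definition}
The duality gap of a sequence $(u_t,v_t)$ after $T$ rounds is
\[
\Gap_T=\sup_{v\in\K_2}\frac1T\sum_{t=1}^TM(u_t,v)-\inf_{u\in\K_1}\frac1T\sum_{t=1}^TM(u,v_t).
\]
\end{definition}
The quantity $T\cdot\Gap_T$ is the sum of the two regrets. If $\Gap_T\le\eps$, then the uniform distributions over $(u_t)$ and $(v_t)$ form an $\eps$-approximate mixed Nash equilibrium.

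\textbf{Fictitious play:} \citet{robinson} proved convergence in finite games, and \citet{shapiro} extracted the rate $O(T^{-1/(2n-2)})$ for $n\times n$ games. \citet{karlin} conjectured the rate $O(T^{-1/2})$. \citet{daskalakispan} refuted this with adversarial tie-breaking, obtaining $\Omega(T^{-1/n})$. \citet{wang} obtained $\Omega(T^{-1/3})$ without ties, and \citet{alw} obtained arbitrarily slow polynomial rates. For the more general Frank--Wolfe iteration on monotone Lipschitz operators, \citet{harks} gives the bound $O((\log\log T/\log T)^{1/3})$. All of these rates hide constants that depend on the instance. Our bounds have absolute constants, which is what is needed to count rounds in large games.

\textbf{Techniques:} That a bounded sequence is nearly stationary at most time scales was used by \citet{drucker} and \citet{feige}. The uniform version that we need is an entropy analogue of the estimates of \citet{dorronsoro} and \citet{jones}. Running a slow execution many times inside a larger game goes back to \citet{daskalakispan} and \citet{wang}. Our lower bound also uses a Gray-code counter reminiscent of the cube of \citet{kleeminty}, representations of Kashin type \citep{lyubarskii} built from the sequences of \citet{gold}, and the compute--uncompute method of \citet{bennett}.

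\section{Finding an Equilibrium by Following the Leader}\label{sec:results}

\textbf{Why can it be slow?} Consider the game $M(u,v)=\sign(v-u)$ on $[n]=\{1,\dots,n\}$, in which the larger number wins. The choices $u_t=v_t=t$ are best responses to the past, and $\Gap_t=2$ for all $t<n$. This \emph{staircase} uses up one decision per round. To stay far from equilibrium for longer, a game must bring old decisions back into the lead. Our results determine how efficiently that can be done.

Algorithm~\ref{alg:main} is the process we analyze. With slack $\alpha=0$ it is fictitious play. Alternating updates correspond to $\alpha=O(1)$, and rule~\eqref{eq:ftrl} on bounded sets corresponds to $\alpha=O(\sqrt T)$. The slack also absorbs errors of the oracle.

\begin{algorithm}[t]
\caption{Following the leader in self-play}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input}: number of rounds $T$, game $M$, slack $\alpha\ge0$
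\FOR{$t=1,\dots,T$}
\STATE Choose any $u_t$ with $\sum_{s<t}M(u_t,v_s)\le\inf_u\sum_{s<t}M(u,v_s)+\alpha$
\STATE Choose any $v_t$ with $\sum_{s<t}M(u_s,v_t)\ge\sup_v\sum_{s<t}M(u_s,v)-\alpha$
\ENDFOR
\STATE \textbf{Output}: the uniform distributions over $u_1,\dots,u_T$ and $v_1,\dots,v_T$
\end{algorithmic}
\end{algorithm}

\subsection{An Upper Bound for All Games}

Call a game \emph{$(n,\zeta)$-finite} if each of $\K_1,\K_2$ can be partitioned into at most $n$ cells, so that moving one player's decision within its cell always changes $M$ by at most $\zeta$. An $n\times n$ matrix game is $(n,0)$-finite.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds. Let $M$ be an $(n,\zeta)$-finite game with values in $[-1,1]$, where $n\ge2$, and let $T>\alpha+2$. Then every execution of Algorithm~\ref{alg:main} satisfies
\[
\Gap_T\le C\left(\frac{\ln n}{\ln\big(T/(\alpha+2)\big)}\right)^{3/2}+C\zeta .
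\]
\end{theorem}

\begin{proof}[Proof sketch]
The entropy of the play in a time window is $O(\log n)$, and there are $\log T$ dyadic window lengths. So at some length, adjacent windows are within Hellinger distance $\Delta\approx\sqrt{\log n/\log T}$. Because the game is zero-sum, the growth of $t\cdot\Gap_t$ over a window is controlled by how far the decisions played in it have fallen behind by its end. This is small for two separate reasons. A decision that was recently a leader falls behind at rate only $O(\Delta)$. Moreover, it can fall behind only if it stops being played, and such decisions carry mass $O(\Delta^2)$. The product is $\Delta^3$.
\end{proof}

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C,\eps_0>0$ such that the following holds for all $0<\eps\le\eps_0$ and $n\ge\eps^{-C}$. There is a skew-symmetric $M\in[-1,1]^{n\times n}$ in which fictitious play, started from $u_1=v_1=1$, satisfies
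\[
\Gap_t>\eps\qquad\text{for every } 1\le t\le n^{c\,\eps^{-2/3}}.
\]
In each of these rounds except the first, both best responses are unique.
\end{theorem}

\begin{proof}[Proof sketch]
We build a game whose play runs a $k$-bit counter. Each bit receives a share of order $1/k$ of the play. Other decisions broadcast all $k$ bits at once through a code, at strength $1/\sqrt k$. The resulting gap is of order $k^{-3/2}$, so both estimates of the previous sketch are tight, with $\Delta=1/\sqrt k$. We then nest $L$ counters. Each one multiplies the length by at least $2^k$ and the number of decisions by only $20$, and leaves the gap unchanged. This gives $n^{\Omega(k)}$ rounds. Finally, we make the game compute its own tie-breaking rule.
\end{proof}

\begin{corollary}\label{cor:tight}
Consider fictitious play in $n\times n$ games with payoffs in $[-1,1]$. For $\eps\le\eps_0$ and $n\ge\eps^{-C}$, the worst-case number of rounds needed to reach duality gap $\eps$ is $n^{\Theta(\eps^{-2/3})}$. There is also an absolute $c'>0$ such that, for large $n$ and $n\le T\le2^{n^{c'}}$, the worst-case value of $\Gap_T$ is $\Theta((\ln n/\ln T)^{3/2})$.
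\end{corollary}

\subsection{Deep Architectures}

The next statement assumes nothing about how $M$ depends on the parameters, apart from a Lipschitz bound that we normalize to one.

\begin{corollary}\label{cor:deep}
There are absolute constants $c,C,\eps_0>0$ such that, for $0<\eps\le\eps_0$ and $0\le\lambda\le1/4$:
\begin{enumerate}
\item[(i)] If $\K_1,\K_2$ are compact subsets of the unit ball of $\reals^p$ and $M$ is $1$-Lipschitz in each argument, then rule~\eqref{eq:ftrl} has $\Gap_T\le\eps$ for all $T\ge\exp(Cp\,\eps^{-2/3}\ln(1/\eps))$.
\item[(ii)] If $p\ge C\ln(1/\eps)$, there are such a game on two unit balls and an initial pair $(u_1,v_1)$ for which rule~\eqref{eq:ftrl} has $\Gap_T>\eps$ for all $T\le\exp(cp\,\eps^{-2/3})$.
\end{enumerate}
\end{corollary}

\textbf{Remark:} Like the guarantee of \citet{grnarova}, part~(i) assumes a global optimization oracle. It applies at any depth, provided the GAN objective is Lipschitz in the weights. The game in part~(ii) is an abstract Lipschitz game, and we do not claim that it comes from a particular network. It shows that over this class, regularizing the leader is exponentially slower than perturbing it at random.

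\section{Analysis}\label{sec:analysis}

Both theorems are proved in a symmetric form. Let $A$ be a skew-symmetric function on $Z\times Z$, and let $z_1,z_2,\dots\in Z$. Given a bounded $U_0:Z\to\reals$, define the \emph{scores}, the leading score and the \emph{deficits} by
\begin{equation}\label{eq:scores}
U_t(z)=U_0(z)+\sum_{s\le t}A(z,z_s),\qquad \phi_t=\sup_zU_t(z),\qquad D_t(z)=\phi_t-U_t(z)\ge0 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Put $Z=\K_1\times\K_2$, $z_t=(u_t,v_t)$, $U_0=0$ and
\[
A\big((u,v),(u',v')\big)=\tfrac12\big(M(u',v)-M(u,v')\big).
\]
Then $|A|\le1$ and $\Gap_T=2\phi_T/T$. The set $Z$ splits into $N=n^2$ cells (some possibly empty), and moving one argument of $A$ within its cell changes $A$ by at most $\zeta$. Since $A(z_t,z_t)=0$ and $|\phi_t-\phi_{t-1}|\le1$, Algorithm~\ref{alg:main} ensures
\begin{equation}\label{eq:slack}
D_{t-1}(z_t)\le\alpha+1,\qquad D_t(z_t)\le\alpha+1 .
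\end{equation}
For an integer $1\le h\le T$, let $\theta(h)=\max_{0\le t\le T-h}|\phi_{t+h}-\phi_t|/h\le 1$. The main step shows that $\theta$ contracts as $h$ grows.

\begin{lemma}\label{lem:contract}
There are absolute constants $C_0\ge5$ and $C_1$ such that, for all integers $h\ge\alpha+1$ and $K\ge C_0\ln N$ with $8^Kh\le T$,
\[
\theta(8^Kh)\le\tfrac14\theta(h)+C_1\big((\ln N/K)^{3/2}+\zeta\big).
\]
\end{lemma}

Let $h_0=\lceil\alpha\rceil+1$, $K_0=\lceil C_0\ln N\rceil$ and $h_{i+1}=8^{2^iK_0}h_i$, so that $h_i\le8^{2^iK_0}h_0$. As long as $h_{i+1}\le T$, the lemma gives $\theta(h_{i+1})\le\theta(h_i)/4+C_1(2^{-3i/2}+\zeta)$. Since $2^{-3/2}-1/4>1/10$, induction yields
\[
\theta(h_i)\le(10C_1+1)(2^{-3i/2}+\zeta).
\]
Take the largest $i\ge0$ with $8^{2^iK_0}\le\sqrt{T/h_0}$. If there is none, then $\ln(T/h_0)=O(\ln n)$ and the theorem follows from $\Gap_T\le2$. Otherwise $2^{-i}=O(\ln n/\ln(T/h_0))$. Cutting $[0,T]$ into intervals of length $h_i$ and one remainder gives
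\[
\phi_T/T\le\theta(h_i)+h_i/T\le\theta(h_i)+\sqrt{h_0/T}.
\]
The last term is $O((\ln(T/h_0))^{-3/2})$, and $h_0\le\alpha+2$. This proves the theorem.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:contract}}

\begin{proof}
We use only \eqref{eq:scores}, \eqref{eq:slack} and the stated properties of $A$, with $U_0$ arbitrary. These are preserved when time is shifted, and also when time is reversed and $A$ is replaced by $-A$. It therefore suffices to bound $\phi_{Bh}-\phi_0$ from above, where $B=8^K$. Write $\theta=\theta(h)$.

For $b\in[B]$, \emph{block} $b$ consists of rounds $(b-1)h+1,\dots,bh$. Put $\Phi_b=\phi_{bh}/h$, $V_b=U_{bh}/h$ and $E_b=D_{bh}/h$. Then $|\Phi_b-\Phi_{b-1}|\le\theta$. A deficit changes by at most $2$ per round, so \eqref{eq:slack} gives
\begin{equation}\label{eq:three}
E_b(z)\le3\quad\text{for every $z$ played in block $b$.}
\end{equation}

\textbf{The entropy budget:}
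Let $x_b$ be the empirical distribution of the cells played in block $b$, extended $B$-periodically in $b$. Define
\[
x_{b,j}=2^{-j}\sum_{r=0}^{2^j-1}x_{b-r},\qquad d_j(b)=\big\|\sqrt{x_{b,j}}-\sqrt{x_{b,j+1}}\big\|_2\le\sqrt2 .
\]
Note that $x_{b,j+1}=(x_{b,j}+x_{b-2^j,j})/2$. With $H$ the Shannon entropy,
\[
H(x_{b,j+1})-\tfrac12H(x_{b,j})-\tfrac12H(x_{b-2^j,j})\ \ge\ \tfrac12\mathrm{KL}(x_{b,j}\,\|\,x_{b,j+1})\ \ge\ \tfrac12d_j(b)^2 .
\]
Let $\|\cdot\|_*$ denote the root mean square over $b\in[B]$. After averaging over $b$, the left side telescopes in $j$, so $\sum_j\|d_j\|_*^2\le2\ln N$. Next define
\[
\beta_j(b)=\sum_{i=0}^j2^{i-j}\max_{0\le r<2^{j-i}}d_i(b-r2^{i+1})\ \ge\ d_j(b).
\]
Bounding each squared maximum by a sum of squares gives $\|\beta_j\|_*\le\sum_{i\le j}2^{(i-j)/2}\|d_i\|_*$. By Young's convolution inequality,
\begin{equation}\label{eq:budget}
\sum_j\|\beta_j\|_*^2\le(1-2^{-1/2})^{-2}\cdot2\ln N\le24\ln N .
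\end{equation}
Call $b\in[B]$ \emph{good} if $b\ge2^{2K+1}$ and $\sum_{j\le2K}\beta_j(b)^2\le384\ln N$. By Markov's inequality and $K\ge5$, at most $B/16+B/16=B/8$ indices are not good.

Fix a good $b$, and set $\Delta=\sqrt{1920\ln N/K}$. Since $\sum_{r\ge0}2^{-r/3}\le5$,
\[
\sum_{J=K+1}^{2K}\sum_{j\le J}2^{-(J-j)/3}\beta_j(b)^2\le K\Delta^2 .
\]
Hence there is an integer $J=J(b)$ with $K<J\le2K$ and
\begin{equation}\label{eq:scale}
\beta_j(b)\le\Delta\,2^{(J-j)/6}\qquad\text{for all }0\le j\le J.
\end{equation}

\textbf{Recent leaders fall behind slowly:}
Let $j\le J$. We claim that every $z$ played in one of the blocks $b-2^j+1,\dots,b$ satisfies
\begin{equation}\label{eq:slow}
E_b(z)\le6+2^{j+3}\big(\beta_j(b)+\theta+\zeta\big).
\end{equation}
Let $X(a)=x_1+\dots+x_a$. On $[b-2^{j+1},b]$, let $X_i$ be the piecewise linear interpolation of $X$ at the points $b-r2^i$. Then $X_0=X$ at integers, and $X_{j+1}$ is affine. On each interval $[a-2^{i+1},a]$ with $a=b-r2^{i+1}$, the difference $X_i-X_{i+1}$ is a tent function with peak $2^i(x_{a,i+1}-x_{a,i})$. By Cauchy--Schwarz, the peak has $\ell_1$ norm at most $2^{i+1}d_i(a)$. Summing over $i\le j$ shows that $X$ is within $\ell_1$ distance $2^{j+1}\beta_j(b)$ of an affine function. Thus, for integers $0\le w<2^j$,
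\[
\|X(b)-2X(b-w)+X(b-2w)\|_1\le2^{j+3}\beta_j(b).
\]
Replacing each played decision by a fixed representative of its cell, we obtain
\[
|V_b(z)-2V_{b-w}(z)+V_{b-2w}(z)|\le2^{j+3}\beta_j(b)+2w\zeta .
\]
The same second difference of $\Phi$ is at most $2w\theta$. Since $E=\Phi-V$,
\[
E_b(z)\le2E_{b-w}(z)-E_{b-2w}(z)+2^{j+3}\beta_j(b)+2w(\theta+\zeta).
\]
If $z$ is played in block $b-w$, then \eqref{eq:three} and $E_{b-2w}\ge0$ give \eqref{eq:slow}.

\textbf{Few of them fall behind at all:}
For a cell $Y$, let $e(Y)$ be the value of $E_b$ at the decision of $Y$ played last in blocks $1,\dots,b$, or $0$ if there is none. Put $\Psi_j=\sum_Yx_{b,j}(Y)e(Y)$. Then $\Psi_0\le3$. The triangle inequality for the Euclidean norm weighted by $e$ gives
\[
\sqrt{\Psi_{j+1}}\le\sqrt{\Psi_j}+d_j(b)\max_{Y:\,x_{b,j+1}(Y)>0}\sqrt{e(Y)} .
\]
We bound the maximum by \eqref{eq:slow} at index $j+1$, sum over $j<J$, and apply \eqref{eq:scale}:
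\begin{align*}
\sqrt{\Psi_J}&\le\sqrt3+\sqrt{12}\,J+4\sum_{j<J}\beta_j(b)\,2^{j/2}\sqrt{\beta_{j+1}(b)+\theta+\zeta}\\
&\le10K+4\cdot2^{J/2}\Delta\sqrt{\Delta+\theta+\zeta}\,\sum_{j<J}2^{-(J-j)/4}.
\end{align*}
The last sum is less than $5.5$, so
\begin{equation}\label{eq:psi}
\Psi_J\le200K^2+1000\cdot2^J\Delta^2(\Delta+\theta+\zeta).
\end{equation}

\textbf{Growth of the leading score:}
Let $a=b-2^J$, and let $t$ range over the rounds $ah<t\le bh$. Skew-symmetry gives $\sum_t(V_b(z_t)-V_a(z_t))=0$. Therefore
\[
\Phi_b-\Phi_a=\operatorname{avg}_t\big(E_b(z_t)-E_a(z_t)\big)\le\operatorname{avg}_tE_b(z_t).
\]
Suppose $z_t$ lies in cell $Y$, and let $z'$ be the decision that defines $e(Y)$. By \eqref{eq:slack}, $U_t(z')-U_t(z_t)\le h$, and this difference grows by at most $\zeta$ per round. So $E_b(z_t)\le e(Y)+1+2^J\zeta$, and $\Phi_b-\Phi_a\le\Psi_J+1+2^J\zeta$.

Choose $C_0$ so large that $1000\Delta^2\le1/8$. Since $K^22^{-J}\le K^22^{-K}=O(K^{-3/2})$, inequality~\eqref{eq:psi} gives, for an absolute $C_1$,
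\begin{equation}\label{eq:goodgrowth}
\frac{\Phi_b-\Phi_{b-2^J}}{2^J}\le\frac\theta8+C_1\big((\ln N/K)^{3/2}+\zeta\big).
\end{equation}
Finally, walk from $B$ down to $0$, moving from $b$ to $b-2^{J(b)}$ if $b$ is good and to $b-1$ otherwise. Moves of the first kind obey \eqref{eq:goodgrowth} and have total length at most $B$. There are at most $B/8$ moves of the second kind, and each contributes at most $\theta$. Adding the moves and dividing by $B$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We first allow nonzero initial scores and convenient tie-breaking, and then remove both.

\begin{definition}
A \emph{run} of slope $\rho$ and length $T$ consists of a skew-symmetric matrix $A$ on a finite set $Z$, a vector $U_0$, and decisions $z_1,\dots,z_T$, whose scores \eqref{eq:scores} satisfy
\[
U_t(z)\le\rho t\quad(z\in Z,\ 0\le t\le T),\qquad U_t(z_{t+1})=\rho t\quad(0\le t<T).
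\]
It is \emph{strict} if $z_{t+1}$ is the only maximizer of $U_t$ for every $t<T$. Its \emph{magnitude} is $\max|A|$, and its \emph{drift} is $\max_z|U_T(z)-U_0(z)|/T$.
\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k\ge16$ be a power of $4$, and put
\[
\I=[4k^2],\qquad\rho=\frac1{36k^{3/2}},\qquad m_0=3\cdot2^k-2 .
\]
The basic object is a sequence of mixed steps, each a uniform average over the index set $\I$. Six classes of decisions take turns, and a step only has to be optimal within its own class.

\begin{lemma}\label{lem:counter}
There are a set $\Sigma$ of $20$ symbols, partitioned into classes $\Sigma_q$ for $q\in\mathbb Z_6$, a skew-symmetric matrix $G$ on $\I\times\Sigma$, and, for $-1\le m\le m_0$, maps $c_m:\I\to\Sigma_{m\bmod6}$ and vectors $W_m\in\reals^{\I\times\Sigma}$, such that:
\begin{enumerate}
\item[(a)] $|G|\le8$, and $G((i,c),(i',c'))=0$ if $c,c'$ are in the same class;
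\item[(b)] $W_{m+1}=W_m+|\I|^{-1}\sum_{i\in\I}G(\cdot,(i,c_m(i)))$ for $m<m_0$;
\item[(c)] $W_m(i,c)\le\rho m$ for all $i\in\I$ and $c\in\Sigma_{m\bmod6}$, with equality if $c=c_m(i)$;
\item[(d)] $c_m(i)$ can be computed in time polynomial in $k$.
\end{enumerate}
\end{lemma}

Call a run \emph{balanced} if it comes with a map $i:Z\to\I$ that takes every value equally often along $z_1,\dots,z_T$. The next lemma replaces each mixed step by a whole run. All levels of the nesting share one index in $\I$, which is why a level costs only a constant factor in size.

\begin{lemma}\label{lem:nest}
Suppose a run $z_1,\dots,z_T$ on $Z$ is balanced and has slope $\rho$, magnitude at most $84$ and drift at most $16$. Then there is a run on $Z\times\Sigma$ with the same four properties and length $m_0T$. It plays $(z_s,c_m(i(z_s)))$ in round $mT+s$, for $0\le m<m_0$ and $s\in[T]$, and its index map is $(z,c)\mapsto i(z)$.
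\end{lemma}

The last two lemmas remove the ties and the initial scores.

\begin{lemma}\label{lem:ties}
Let $o_0,\dots,o_{B-1}$ lie in a finite set $O$, and suppose $b\mapsto o_b$ is computed by a Boolean circuit of size $s\ge\log_2(B|O|)\ge 2$. There is an integer $P=s^{O(1)}$ with the following property. Suppose a run of positive slope and length $BP$ on $O\times[P]$ plays $(o_b,j)$ in round $bP+j$. Then there is a strict run of the same slope and of length $BP-1$, on $(s|O|)^{O(1)}$ decisions, whose magnitude is larger by at most $1$.
\end{lemma}

\begin{lemma}\label{lem:zero}
Suppose there is a strict run on $N$ decisions with magnitude at most $1$, slope $0<\rho'\le1/3$ and length $T\ge2$. Then there are a skew-symmetric matrix with entries in $[-1,1]$ on $O(N\ln T/\rho')$ decisions, and a sequence $z_1,\dots,z_T$, with the following property. With $U_0=0$, for every $1\le t<T$, the decision $z_{t+1}$ is the only maximizer of $U_t$, and $U_t(z_{t+1})>\rho't$.
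\end{lemma}

Fix $L\ge1$, and put $O=\I\times\Sigma^L$ and $B=|\I|m_0^L$. For $0\le b<B$, let $i=1+(b\bmod|\I|)$, and let $m^{(1)},\dots,m^{(L)}$ be the digits of $\lfloor b/|\I|\rfloor$ in base $m_0$, least significant first. Define
\[
o_b=\big(i,c_{m^{(1)}}(i),\dots,c_{m^{(L)}}(i)\big).
\]
By Lemma~\ref{lem:counter}(d), this sequence has a circuit of size $(kL)^{O(1)}$. Let $P$ be given by Lemma~\ref{lem:ties}.

Order $\I\times[P]$ lexicographically, and let $A(z,z')$ be $\rho$, $0$ or $-\rho$ according as $z>z'$, $z=z'$ or $z<z'$. Playing these decisions in increasing order, with $U_0=0$, is a balanced run of slope $\rho$, with magnitude and drift at most $\rho$. Apply Lemma~\ref{lem:nest} to it $L$ times. The result is a run on $O\times[P]$ that plays $(o_b,j)$ in round $bP+j$.

Now apply Lemma~\ref{lem:ties}, divide all payoffs and scores by $85$, and apply Lemma~\ref{lem:zero} with $\rho'=\rho/85$. We obtain a matrix $A$ on at most $(k2^L)^{C_2}$ decisions, for an absolute $C_2$, and a sequence of length greater than $2^{kL}$.

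Set $M(u,v)=A(v,u)$, and give $z_1$ the label $1$. If both players have played $z_1,\dots,z_t$, then the cumulative payoff of $v$ is $U_t(v)$ and the cumulative loss of $u$ is $-U_t(u)$. So $z_{t+1}$ is the unique best response of both players, and
\[
\Gap_t=2\phi_t/t>2\rho/85\qquad\text{for all }1\le t\le2^{kL}.
\]
Let $k$ be the largest power of $4$ with $2\rho/85\ge\eps$. Then $k=\Theta(\eps^{-2/3})$, and $k\ge16$ if $\eps_0$ is small. For $n\ge k^{2C_2}$, take $L=\lfloor\log_2n/(2C_2)\rfloor\ge1$. There are then at most $n$ decisions, and $2^{kL}=n^{\Omega(\eps^{-2/3})}$. To reach exactly $n$ decisions, add decisions with $A$-payoff $-1$ against all the original ones and $0$ against each other.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:counter}}

\begin{proof}
We use the following code, which is constructed in Appendix~\ref{sec:code}. Put $\delta=1/(4\sqrt k)$, so that $\delta/k=9\rho$.

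\begin{lemma}\label{lem:code}
There are vectors $\xi_i,\eta_i\in\{0,\pm1\}^k$, $i\in\I$, with $|\ip{\xi_i}{\eta_{i'}}|\le2\sqrt k$ for all $i,i'$, such that every $f\in\{\pm1\}^k$ has representations
\[
\delta f=\frac1{|\I|}\sum_{i\in\I}s_i\xi_i=\frac1{|\I|}\sum_{i\in\I}s'_i\eta_i,\qquad s_i,s_i'\in\{0,\pm1\}.
\]
The coefficients can be computed from $f$ in time polynomial in $k$.
\end{lemma}

\textbf{The counter:}
For $0\le t<2^k$, define
\[
\sigma_\ell(t)=(-1)^{\lfloor t/2^\ell\rfloor}\quad(0\le\ell\le k),\qquad\gamma_\ell(t)=\sigma_{\ell-1}(t)\sigma_\ell(t)\quad(1\le\ell\le k).
\]
Let $R_\ell(t)=\sum_{0\le s<t}\sigma_\ell(s)$ and $S_\ell(t)=\sum_{0\le s<t}\gamma_\ell(s)$. Note that $\sigma_k\equiv1$ and $R_k(t)=t$. We write $\sigma,\gamma,R,S$ for the vectors with coordinates $1,\dots,k$. For $\ell\in[k]$ and signs $a,b$, put
\[
F^\ell_{a,b}(t)=(a+b)R_\ell(t+1)-ab\,R_{\ell-1}(t+1)-a\,S_\ell(t).
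\]
We claim that
\begin{equation}\label{eq:min}
F^\ell_{a,b}\text{ attains its minimum at every $t$ with }(\sigma_\ell(t),\gamma_\ell(t))=(a,b).
\end{equation}
To check this, let $h=2^{\ell-1}$ and $w=1+(t\bmod h)\in[h]$. The four quarters of a period of length $4h$ give the following values.
\[
\begin{array}{c|cccc}
(\sigma_\ell(t),\gamma_\ell(t))&(+,+)&(+,-)&(-,-)&(-,+)\\\hline
R_\ell(t+1)&w&h+w&2h-w&h-w\\
R_{\ell-1}(t+1)&w&h-w&w&h-w\\
S_\ell(t)&w-1&h-w+1&1-w&w-h-1\\\hline
F^\ell_{+,+}&1&4w-1&4h-2w-1&2h-2w+1\\
F^\ell_{+,-}&1&-1&2w-1&2h-2w+1\\
F^\ell_{-,-}+4h&4h-2w-1&2h-2w+1&1&4w-1\\
F^\ell_{-,+}&2w-1&2h-2w+1&1&-1
\end{array}
\]
In the lower block the diagonal entries are $\pm1$, and all other entries are at least $1$. This proves \eqref{eq:min}.

Let $\e_1,\dots,\e_k$ be the unit vectors, put $\e_0=0$, and define
\[
\mu^\ell_{a,b}=\tfrac1k\e_k-(a+b)\e_\ell+ab\,\e_{\ell-1},\qquad\nu^\ell_{a,b}=a\,\e_\ell .
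\]
Then
\begin{equation}\label{eq:linear}
\ip{\mu^\ell_{a,b}}{R(t+1)}+\ip{\nu^\ell_{a,b}}{S(t)}=\frac{t+1}k-F^\ell_{a,b}(t)-\one[\ell=1]\,ab\,R_0(t+1).
\end{equation}
The last term depends on $t$ only through its parity. Since $\sigma_\ell\gamma_\ell=\sigma_{\ell-1}$ and $\sigma_k=1$, summing over $\ell$ also gives
\begin{equation}\label{eq:telescope}
\sum_{\ell=1}^k\mu^\ell_{\sigma_\ell(t),\gamma_\ell(t)}=-\gamma(t),\qquad\sum_{\ell=1}^k\nu^\ell_{\sigma_\ell(t),\gamma_\ell(t)}=\sigma(t).
\end{equation}

\textbf{The game:}
Let $\ell(i)=1+(i\bmod k)$, which takes every value in $[k]$ equally often on $\I$. There are three types of decision, and each type has two classes.
\begin{itemize}
\item Type X (classes $2,5$) has symbols $s\in\{0,\pm1\}$. Decision $(i,s)$ carries the vector $x=s\xi_i$.
\item Type Q (classes $0,3$) has symbols $(a,b)\in\{\pm1\}^2$. Decision $(i,(a,b))$ carries $\mu=\mu^{\ell(i)}_{a,b}$ and $\nu=\nu^{\ell(i)}_{a,b}$.
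\item Type Y (classes $1,4$) has symbols $s\in\{0,\pm1\}$. Decision $(i,s)$ carries the vector $y=s\eta_i$.
\end{itemize}
This makes $2(3+4+3)=20$ symbols. Let $G$ vanish between decisions of the same type. Otherwise define it, in terms of the vectors carried, by skew-symmetry and
\[
G(\mathrm Q,\mathrm X)=\ip\mu x-3\rho,\qquad G(\mathrm Q,\mathrm Y)=\ip\nu y-3\rho,\qquad G(\mathrm Y,\mathrm X)=\frac{\ip yx}{k\delta}.
\]
The first two have absolute value at most $4$, and the third at most $8$. This gives (a).

For each $0\le t<2^k$ there are three steps.
\begin{itemize}
\item Step $3t-1$ has type X. Its symbols are chosen by Lemma~\ref{lem:code} so that the mean of $x$ is $\delta\sigma(t)$.
\item Step $3t$ has type Q, with $c_{3t}(i)=(\sigma_{\ell(i)}(t),\gamma_{\ell(i)}(t))$. By \eqref{eq:telescope}, the means of $\mu$ and $\nu$ are $-\gamma(t)/k$ and $\sigma(t)/k$.
\item Step $3t+1$ has type Y. Its symbols are chosen so that the mean of $y$ is $\delta\gamma(t)$.
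\end{itemize}
This gives (d). We define $W_m$ by (b), and it remains to choose $W_{-1}$ so that (c) holds.

\textbf{The scores:}
A decision of type X gains $\ip{\gamma(t)}x/k+3\rho$ in step $3t$ and $-\ip{\gamma(t)}x/k$ in step $3t+1$. A decision of type Y gains $\ip{\sigma(t)}y/k$ in step $3t-1$ and $-\ip{\sigma(t)}y/k+3\rho$ in step $3t$. So each of them gains exactly $3\rho$ between consecutive steps of its type. A suitable initial score makes $W_m=\rho m$ at all those steps.

Before step $3t$, a decision of type Q has gained
\[
\delta\ip\mu{R(t+1)}+\delta\ip\nu{S(t)}-3\rho(2t+1).
\]
At the steps of its own class, $t$ has a fixed parity. By \eqref{eq:linear} and $\delta/k=9\rho$, the gain at those steps is $3\rho t-\delta F^\ell_{a,b}(t)$ plus a constant. A suitable initial score therefore makes
\[
W_{3t}=3\rho t-\delta\big(F^\ell_{a,b}(t)-\min F^\ell_{a,b}\big)
\]
at those steps. Together with \eqref{eq:min}, this proves (c).
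\end{proof}

\subsection{Proof of Lemma~\ref{lem:nest}}

\begin{proof}
Let $A$ and $U_s$ be the matrix and scores of the given run, and put $\kappa(z)=(U_T(z)-U_0(z))/T$. Then $|\kappa|\le16$, and skew-symmetry gives $\sum_{s=1}^T\kappa(z_s)=0$.

For a new decision $(z,c)$, write $y=(i(z),c)$ and let $q\in\mathbb Z_6$ be the class of $c$. Define
\[
\hat A\big((z,c),(z',c')\big)=G(y,y')+
\begin{cases}
A(z,z')&q=q',\\
-60-\kappa(z)&q=q'-1,\\
60+\kappa(z')&q=q'+1,\\
0&\text{otherwise.}
\end{cases}
\]
The terms $\pm60$ pass the lead from one class to the next, and the terms with $\kappa$ reset the class that has just finished. The matrix is skew-symmetric. Since $G$ vanishes when $q=q'$, its magnitude is at most $\max\{84,\,8+60+16\}=84$.

Let $g_{m,s}(y)$ be the total contribution of $G$ to the score of $(z,c)$ in rounds $mT+1,\dots,mT+s$. The given run is balanced, so $g_{m,T}=T(W_{m+1}-W_m)$. We claim that, for $0\le m<m_0$ and $0\le s\le T$, the score of $(z,c)$ at time $mT+s$ is
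\begin{equation}\label{eq:nested}
TW_m(y)+g_{m,s}(y)+
\begin{cases}
U_s(z)&q\equiv m,\\
U_0(z)+(T-s)\kappa(z)-60s&q\equiv m-1,\\
U_0(z)-60(T-s)-\sum_{s'>s}\kappa(z_{s'})&q\equiv m+1,\\
U_0(z)-60T&\text{otherwise.}
\end{cases}
\end{equation}
We take this formula at $m=s=0$ as the initial score. Its increments in $s$ are the corresponding entries of $\hat A$. Its value at $(m,T)$ equals its value at $(m+1,0)$, because $U_T=U_0+T\kappa$ and $\sum_s\kappa(z_s)=0$. This proves the claim.

We now check that \eqref{eq:nested} is at most $\rho(mT+s)$, using $U_0\le0$ and Lemma~\ref{lem:counter}.
\begin{itemize}
\item If $q\equiv m$, then $g_{m,s}(y)=0$, $W_m(y)\le\rho m$ and $U_s(z)\le\rho s$. For $s<T$, both inequalities are equalities for the decision played next.
\item If $q\equiv m-1$, then $W_m(y)=W_{m-1}(y)\le\rho(m-1)$. Also $U_0(z)+(T-s)\kappa(z)\le\rho T$, since it is a convex combination of $U_0(z)$ and $U_T(z)$. The score is at most $\rho mT+8s-60s$.
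\item If $q\equiv m+1$, then $TW_m(y)+g_{m,s}(y)\le TW_{m+1}(y)+8(T-s)$. The score is at most $\rho(m+1)T+(8+16-60)(T-s)\le\rho(mT+s)$.
\item Otherwise, class $q$ has a step within distance $5$ of $m$, so $W_m(y)\le\rho m+5\rho+40$. The score is at most $\rho mT+(5\rho+48-60)T\le\rho mT$.
\end{itemize}
Thus we have a run of slope $\rho$. It is balanced, since its sequence of indices repeats that of the given run.

Finally, over the whole run the first two terms of \eqref{eq:nested} together change by at most $8m_0T$. At the start and at the end, the third term lies in $U_0(z)+\{0,T\kappa(z),-60T\}$. So the drift is at most $8+76/m_0\le16$.
\end{proof}

\section{Conclusion}

Two players who follow the leader need $n^{\Theta(\eps^{-2/3})}$ rounds, in the worst case, to reach an $\eps$-equilibrium of an $n\times n$ zero-sum game. The upper bound gives the oracle form of {\sc Chekhov GAN} a guarantee at every depth, and the lower bound shows that Lipschitz continuity alone cannot give a much better one. Our bounds match when $\eps$ is at least a small inverse power of $n$, and we have not determined the complexity at finer accuracies. We also leave open whether the structure of the GAN objective rules out the slow executions constructed here.

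\appendix
\section{Remaining Proofs}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:code}}\label{sec:code}

\begin{proof}
Identify the $k$ coordinates with the field $\mathbb F_k$. For $a,b\in\mathbb F_k$, let $g_{a,b}(x)=(-1)^{\mathrm{Tr}(ax^3+bx)}$, where $\mathrm{Tr}$ is the trace to $\mathbb F_2$. Weil's bound \citep[Theorem~5.38]{lidl} states that $|\sum_x(-1)^{\mathrm{Tr}\,Q(x)}|\le(d-1)\sqrt k$ for every polynomial $Q$ of odd degree $d$. Hence $|\ip{g_{a,b}}{g_{a',b'}}|\le2\sqrt k$ whenever $a\ne a'$.

Let $w\in\reals^k$. For fixed $a$, the vectors $g_{a,b}$ form an orthogonal basis, so $\E_b\ip{g_{a,b}}w^2=\|w\|_2^2$. The mean of $\prod_{j=1}^4g_{a,b}(x_j)$ over all $a,b$ vanishes unless $\sum_jx_j=\sum_jx_j^3=0$. These two equations imply $(x_1+x_2)(x_1+x_3)(x_2+x_3)=0$, so the four points are equal in pairs. It follows that $\E_{a,b}\ip{g_{a,b}}w^4\le3\|w\|_2^4$.

Split the values of $a$ into two equal halves, one for the $\xi_i$ and one for the $\eta_i$. Within a half, the second moment is $\|w\|_2^2$ and the fourth is at most $6\|w\|_2^4$. By H\"older's inequality, $\E|\ip gw|\ge\|w\|_2/\sqrt6$ within each half.

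Let $\xi_1,\dots,\xi_{3k^2}$ list each of the $k^2/2$ vectors of the first half six times. For every $w$ and every $f\in\{\pm1\}^k$,
\[
\sum_{i\le3k^2}|\ip{\xi_i}w|\ge k^2\|w\|_2\ge\ip{k^{3/2}f}w .
\]
By separation, the polytope $\{s\in[-1,1]^{3k^2}:\sum_is_i\xi_i=k^{3/2}f\}$ is nonempty. Linear programming finds a vertex in polynomial time, and a vertex has at most $k$ coordinates outside $\{\pm1\}$. Set those coordinates to zero. The resulting error is an integer vector with entries of absolute value at most $k$.

Let the remaining $k^2$ vectors $\xi_i$ consist of $k$ copies of each unit vector. They correct the error with coefficients in $\{0,\pm1\}$. Since $k^{3/2}/|\I|=\delta$, this gives the first representation. The $\eta_i$ are built in the same way from the second half. Inner products involving a unit vector have absolute value at most $1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ties}}

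\begin{proof}
We build an auxiliary run of slope zero in which the only leaders are the decision just played and the decision to be played next. Adding it to the given run will leave only the second.

\textbf{A program for the sequence:}
Take the first $s$ primes. Their product is at least $B$, and each is $s^{O(1)}$. By the Chinese remainder theorem, $o_b$ is computed from the residues of $b$ modulo these primes by a straight-line program with $P=s^{O(1)}$ nodes, of the following form. Each node is either an \emph{input}, whose value is a residue of $b$, or a \emph{gate}, whose value is a function of the values of two earlier nodes (possibly the same one). The last node is a gate with values in $O$. Gates extract the bits of the residues, evaluate Boolean operations and concatenate the output bits. So all values lie in sets of size $(s|O|)^{O(1)}$. The program defines $o_b$ for every $b\in\mathbb Z$.

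The \emph{record} $r_j(b)$ of node $j$ is its value if it is an input, and the pair of its arguments if it is a gate. A record determines the value of its node.

For $b\in\mathbb Z$ and $j\in[P]$, the intended decision in round $t=bP+j$ is
\[
\hat z_t=\big(t\bmod3P;\ r_j(b+1),\ o_b,\ r_{P+1-j}(b-1)\big).
\]
The new decision set consists of all tuples of this shape: a \emph{position} in $\mathbb Z_{3P}$, followed by three fields with arbitrary values in the appropriate sets. There are $(s|O|)^{O(1)}$ such tuples. The record $r_j(b)$ is shown twice, in rounds
\begin{equation}\label{eq:show}
(b-1)P+j\qquad\text{and}\qquad(b+2)P+1-j .
\end{equation}
These rounds are less than $3P$ apart, and the intervals between them shrink strictly at both ends as $j$ increases.

\textbf{Wires:}
A \emph{wire} consists of rounds $t_1<t_2<t_3<t_1+3P$, with positions $q_1,q_2,q_3$, and a function $\psi$ on the decisions at these positions, such that
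\[
\psi(\hat z_{t_1+3Pa})=\psi(\hat z_{t_2+3Pa})=\psi(\hat z_{t_3+3Pa})\qquad\text{for all }a\in\mathbb Z .
\]
We say that the wire \emph{checks} $\psi$ at position $q_2$. Every field at every position can be checked completely by at most two wires, as follows.
\begin{itemize}
\item An argument in the record of a gate is the value of an earlier node. Take $t_1,t_3$ to be the two rounds \eqref{eq:show} of that node.
\item The field $o_b$ is the value of node $P$. Take $t_1,t_3$ to be the two rounds \eqref{eq:show} of node $P$.
\item For a residue shown in round $t_2$, take $t_1=t_2-P$ and $t_3=t_2+P$. In those rounds the same field holds this residue minus one and plus one, respectively.
\end{itemize}
Let $w\le18P$ be the number of wires used.

To each wire we associate a skew-symmetric matrix. Its entry at $(\hat z,\hat z')$ is $\one[\psi(\hat z)=\psi(\hat z')]$ if the pair of positions is $(q_2,q_1)$, $(q_3,q_2)$ or $(q_1,q_3)$. The entry has the opposite sign for the reversed pairs, and is zero otherwise.

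A complete triple of intended plays contributes zero to every score. We may therefore choose the initial scores so that the wire always contributes just the effect of its currently incomplete triple, which lies in $\{0,\pm1\}$. Just before a play at $q_1$, the decisions at $q_1$ receive $0$. Just before a play at $q_3$, the decisions at $q_3$ receive $0$. Just before a play at $q_2$, a decision at $q_2$ receives $1$ if it has the intended value of $\psi$, and $0$ otherwise. Subtract $1$ from the initial scores at position $q_2$.

Now sum over all wires. Every score is at most $w$. Just before round $t$, among the decisions at position $t\bmod 3P$, the decision $\hat z_t$ has score $0$ and all others have negative scores. This remains true just after round $t$, because decisions at the same position do not interact.

\textbf{The clock:}
Add the matrix $(w+1)(\one[q=q'+1]-\one[q=q'-1])$, where $q,q'$ are the positions of its two arguments. With suitable initial scores, its contribution after round $t$ is $0$ at positions $t$ and $t+1$, and $-(w+1)$ elsewhere. We have obtained a run of slope zero in which, after round $t$, only $\hat z_t$ and $\hat z_{t+1}$ have score $0$. Rescale it to have magnitude at most $1$.

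\textbf{Combining the runs:}
Each new decision determines an element of $O\times[P]$ through its middle field and its position. Pull back the given matrix and initial scores along this map, and add them to the auxiliary ones. The sum is a run with the given slope $\rho>0$. After round $t\ge1$, only $\hat z_t$ and $\hat z_{t+1}$ can have score $\rho t$. But $\hat z_t$ has score $\rho(t-1)$, since it gained nothing from its own play. Dropping the first round and subtracting $\rho$ from all scores gives a strict run.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:zero}}

\begin{proof}
Let $A$, $U_s$ and $z_s$ refer to the given run. We play longer and longer prefixes of it on fresh copies of the decisions. Put $t_0=0$, $\ell_r=1+\lfloor\rho't_r\rfloor$ and $t_{r+1}=t_r+\ell_r$, and use all $r$ with $t_r<T$. Then $\ell_r\le T$. Since $t_1=1$ and $t_{r+1}\ge(1+\rho')t_r$, there are $O(\ln T/\rho')$ copies.

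Copy $r$ consists of the distinct decisions among $z_1,\dots,z_{\ell_r}$, with their payoffs from $A$. In round $t_r+s$, for $s\in[\ell_r]$, we play its version of $z_s$. Since $U_{s-1}(z_s)\ge0$ and $|A|\le1$, every $z$ in copy $r$ has $-\rho't_r\le U_0(z)\le0$.

Put $\tau_0=0$, and $\tau_r=\rho'(1+r/(2T))$ for $r\ge1$. For $z$ in copy $r$ and $z'$ in copy $r'<r$, define the payoff of $z$ against $z'$ to be
\[
\rho'+\frac{U_0(z)}{t_r}+\one[r'=r-1]\frac{\tau_r}{\ell_{r-1}}\ \in\ [0,3\rho'],
\]
and extend by skew-symmetry.

Start all scores at zero. Consider a time $t=t_r+s$ with $r\ge1$ and $0\le s<\ell_r$, and compare each score with $\rho't$.
\begin{itemize}
\item In copy $r$, the excess over $\rho't$ is $\tau_r+U_s(z)-\rho's$. Its maximum is $\tau_r>0$, attained only at $z_{s+1}$.
\item In an earlier copy $r'$, scores have not increased since that copy finished. The excess is at most $\tau_{r'}<\tau_r$.
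\item In copy $r+1$, the excess is at most $s\tau_{r+1}/\ell_r\le(1-1/T)\tau_{r+1}<\tau_r$.
\item In later copies, the excess is at most $0$.
\end{itemize}
So the next decision is the unique leader, and its score exceeds $\rho't$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:tight} and~\ref{cor:deep}}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
Both upper bounds follow from Theorem~\ref{thm:upper} with $\alpha=\zeta=0$. The first lower bound is Theorem~\ref{thm:lower}. For the second, apply that theorem with $\eps=\min\{\eps_0,(c\ln n/\ln T)^{3/2}\}$. The condition $n\ge\eps^{-C}$ holds when $n$ is large and $\log_2T\le n^{c'}$ for a small enough $c'$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:deep}]
(i) The values of $M$ lie in an interval of length $4$. After subtracting a constant and halving, they lie in $[-1,1]$. The unit ball splits into at most $(1+4/\zeta)^p$ cells of diameter at most $\zeta$. Rule~\eqref{eq:ftrl} has slack at most $\sqrt T$, and $T/(\sqrt T+2)\ge T^{1/4}$ for $T\ge16$. Theorem~\ref{thm:upper} gives
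\[
\Gap_T=O\Big(\big(p\ln(1+4/\zeta)/\ln T\big)^{3/2}+\zeta\Big).
\]
Take $\zeta$ to be a small constant multiple of $\eps$.

(ii) By the standard packing bound, there is a set $\mathcal W=\{w_1,\dots,w_n\}$ of $n=e^{\Omega(p)}$ unit vectors at pairwise distances at least $1$. Let $M_0$ be the matrix of Theorem~\ref{thm:lower} for accuracy $16\eps$. Put $\chi_i(u)=\max\{0,\frac12-\|u-w_i\|\}$ and
\[
M(u,v)=\frac14\sum_{i,j}M_0(i,j)\chi_i(u)\chi_j(v)+\frac34\mathrm{dist}(u,\mathcal W)-\frac34\mathrm{dist}(v,\mathcal W).
\]
At most one $\chi_i$ is nonzero at any point. So the first term is $\frac18$-Lipschitz in each argument, and $M$ is $1$-Lipschitz in each argument.

For $t\ge2$, divide each objective in \eqref{eq:ftrl} by $t-1$. Apart from the player's own distance term, the objective is then Lipschitz with constant at most $\frac18+2\lambda<\frac34$. Hence all optimizers lie in $\mathcal W$. On $\mathcal W$ the regularizer is constant, and $M(w_i,w_j)=M_0(i,j)/16$. Started from $(w_1,w_1)$, rule~\eqref{eq:ftrl} therefore follows fictitious play in $M_0$. Its gap exceeds $\eps$ for $n^{\Omega(\eps^{-2/3})}=\exp(\Omega(p\,\eps^{-2/3}))$ rounds.
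\end{proof}

\end{document}
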